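# Coordinate-Free Rates for Continuum-Armed Bandits and the Kakeya Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer, Ortner and Szepesvári determined the optimal regret for stochastic bandits on an interval under two conditions: smoothness at the maxima only, and a bound on the measure of the near-optimal set. We study a coordinate-free form of these conditions on $[0,1]^d$. There are nested convex sets of unknown shape and orientation, with volume $\Omega(\varepsilon^\gamma)$, on which the mean loss is at most $\varepsilon$. The $\varepsilon$-optimal set has volume $O(\varepsilon^\beta)$. With $D=\gamma-\beta$, the one-dimensional theory suggests the regret exponent $(D+1)/(D+2)$. For any fixed $\gamma>\beta>1$, we prove that this is the minimax exponent in all dimensions *if and only if* the Kakeya conjecture for Minkowski dimension holds in all dimensions. Our algorithm knows $\gamma$, and its analysis needs the conjecture only in the dimension of the action space. This settles the minimax exponent for $d\le3$. In every dimension, without any conjecture, the exponent is at most $(2D+1)/(2D+2)$, which is the optimal value $1/2$ when $\gamma=\beta$. The upper bounds cover anisotropic Hölder maxima with unknown axes. The implication from regret to the Kakeya conjecture uses that the loss is controlled in the mean rather than pointwise.

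## 1 Introduction

A continuum-armed bandit is an unknown family of distributions $P(\cdot|x)$ on $[0,1]$, one for each action $x\in[0,1]^d$. At time $t$ the learner selects $X_t$ and observes a payoff $Y_t$, whose law given $X_t$ and the past is $P(\cdot|X_t)$. Let $b(x)$ be the mean of $P(\cdot|x)$, assumed measurable, and put $b^*\triangleq\sup_xb(x)$. The loss of an action is $\Delta(x)\triangleq b^*-b(x)$. The regret after $T$ trials is

$$R_T\triangleq Tb^*-\sum_{t=1}^TY_t,\qquad\text{so that}\qquad \mathbb E[R_T]=\mathbb E\sum_{t=1}^T\Delta(X_t).$$

Following Agrawal [2] and Kleinberg [3], Auer, Ortner and Szepesvári [1] showed for $d=1$ that $b$ needs no regularity away from its maxima. If $\Delta(x)=O(|x-x^*|^\alpha)$ at a maximum $x^*$, and the $\varepsilon$-optimal set has measure $O(\varepsilon^\beta)$ with $\beta<1$, then the optimal regret exponent is

$$\frac{1+\alpha-\alpha\beta}{1+2\alpha-\alpha\beta}=\frac{D+1}{D+2},\qquad D=\frac1\alpha-\beta .$$

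The number $D$ compares two volumes. The near-optimal set is at most about $\varepsilon^{-D}$ times larger than one interval of good actions. The authors expected their results to extend to higher dimensions.

The existing extensions fix the geometry in advance. Zooming and its refinements use a given metric [4,9]. Tree-based methods use a given hierarchy of cells [5,8]. For isotropic Hölder functions, Locatelli and Carpentier [6] obtain the exponent above with $D=d/\alpha-\beta$. The closest work is that of Bull [7], whose algorithm adapts the side lengths of axis-parallel boxes. It achieves regret $\tilde O(\sqrt T)$ for maxima that behave like different powers along different *coordinate* axes. One can also ignore the geometry and sample actions at random, as for infinitely many arms [10], but this loses a power of $T$ when $\beta>1$.

A ratio of volumes does not refer to any coordinates, and the flat directions of a payoff function are seldom known. So it is natural to ask whether the two volumes alone determine the regret, when the interval is replaced by a convex set of unknown shape and orientation.

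We show that this question is equivalent to the Kakeya conjecture. A *Kakeya set* is a compact subset of $\mathbb R^d$ containing a unit segment in every direction. Throughout, the *Kakeya conjecture in $\mathbb R^d$* means that every such set has lower Minkowski dimension $d$. It was proved by Davies for $d=2$ [11] and by Wang and Zahl for $d=3$ [12]. A recent preprint [13] gives the stronger Hausdorff statement for $d=4$. We know of no published proof for $d\ge5$.

Under the assumptions of Section 2, the conjecture in $\mathbb R^d$ implies that the minimax exponent on $[0,1]^d$ is $(D+1)/(D+2)$. Conversely, a counterexample in one dimension would make the exponent strictly larger in all sufficiently high dimensions, whenever $\beta>1$ and $D>0$. The converse applies to every algorithm.

The reason is as follows. Having roughly located a set $A$ of good actions, the learner must keep every convex set that lies almost entirely in $A$, since the maximum may hide in the small remainder. If the candidate sets are disjoint, as in [1], their union is hardly larger than $A$. Thin tubes in many directions, however, might overlap inside $A$ while their remainders spread over a much larger region.

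The geometric arguments use several known ideas. The projective passage between Kakeya and Nikodym configurations appears in Tao [14]. Keleti [15] combines it with Cartesian products to study extensions of line segments, and Keleti and Máthé [16] add slicing and random translations. Related estimates for doubled tubes appear in [12]. To our knowledge, the connection with regret is new.

## 2 Problem Setup and Algorithm

We write $|\cdot|$ for Lebesgue measure and $\|\cdot\|$ for the maximum norm. The letters $c,C$ denote positive constants that may depend on the dimension and on the fixed parameters of a statement.

The analysis in [1] uses smoothness only to bound the *average* loss on the interval that contains a maximum. Our first assumption keeps this property and leaves the shape of the set free.

**Assumption 1.** *There are constants $L,\gamma>0$ and convex sets $K_\varepsilon\subset[0,1]^d$, $0<\varepsilon\le1$, with $K_\varepsilon\subset K_{\varepsilon'}$ for $\varepsilon\le\varepsilon'$, such that*

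$$|K_\varepsilon|\ge\varepsilon^\gamma/L\qquad\text{and}\qquad\int_{K_\varepsilon}\Delta(x)\,dx\le\varepsilon|K_\varepsilon|.$$

The second assumption is that of [1].

**Assumption 2.** *There are constants $M,\beta>0$ such that $|\{\Delta\le\varepsilon\}|\le M\varepsilon^\beta$ for all $\varepsilon>0$.*

By Markov's inequality, $\Delta\le2\varepsilon$ on at least half of $K_\varepsilon$. Hence $D\triangleq\gamma-\beta\ge0$.

The main example is an interior maximum $x^*$ at which

$$\Delta(x)\le C\sum_{i=1}^d|\langle u_i,x-x^*\rangle|^{\alpha_i}\tag{1}$$

for an unknown orthonormal basis $u_1,\dots,u_d$. Boxes aligned with this basis verify Assumption 1 with $\gamma=\sum_i1/\alpha_i$. In general, the axes and proportions of $K_\varepsilon$ may change with $\varepsilon$, and $b$ may be discontinuous.

A *cell* is a parallelepiped $Q=x_0+B[-1,1]^d\subset[0,1]^d$, where the vector $x_0$ and the invertible matrix $B$ are rational. We write $tQ\triangleq x_0+tB[-1,1]^d$ and $Q^*\triangleq4d^2Q$. A *grid cell* is a cell for which all entries of $x_0$ and $B$ are multiples of $1/\lceil T^{\gamma+2}\rceil$. The number of grid cells is polynomial in $T$.

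The algorithm is shown in Figure 1. It tests random points by successive elimination [17], and keeps the cells in which few points fail. It uses none of $\beta,L,M$.

---

**Parameters:** $T$, $\gamma$, and $\eta\in(0,1/4]$.

**Initialization:** Set $\Lambda=T^\eta$, $\tau_j=2^{-j}$, $w_j=(\tau_j/\Lambda^2)^\gamma/\Lambda$, $r_s=\sqrt{2\ln T/s}$ and $S_0=[0,1]^d$.

**For phases $j=0,1,\dots$, until $T$ trials have been made:**

- **Stop?** Let $N_j=\lceil\Lambda^2|S_j|/w_j\rceil$. If $N_j=0$ or $N_j>T\tau_j^2$, play a survivor of phase $j-1$ in all remaining trials (any action if $j=0$).
- **Sample.** Draw $N_j$ independent uniform points from $S_j$.
- **Test.** For $s=1,\dots,\lceil2\ln T/\tau_j^2\rceil$, play each remaining point once. Then eliminate the points whose average payoff is more than $\tau_j+2r_s$ below the best remaining average.
- **Update.** Keep a grid cell $Q\subset S_j$ if $|Q|\ge w_j$ and $Q$ contains at most $t_Q\triangleq N_j|Q|/(\Lambda|S_j|)$ eliminated points. Let $S_{j+1}=[0,1]^d\cap\bigcup_{Q\text{ kept}}Q^*$.

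**Fig. 1.** The cell elimination algorithm **CE**

---

Section 3 reduces the regret of CE to a geometric inequality. Section 4 proves two versions of this inequality, one unconditionally and one from the Kakeya conjecture. Section 5 collects the resulting rates. Section 6 contains the lower bounds and the equivalence.

## 3 Bounds on the Expected Regret

For measurable $A\subset[0,1]^d$, define the *halo*

$$H(A,w,\lambda)\triangleq\bigcup\{\,Q^*: Q\text{ is a cell},\ |Q|\ge w,\ |Q\setminus A|\le\lambda|Q|\,\}.$$

We first check that grid cells approximate all relevant convex sets.

**Lemma 1.** *For large $T$, every convex $K\subset[0,1]^d$ with $|K|\ge T^{-\gamma-1}$ satisfies $Q\subset K\subset Q^*$ for some grid cell $Q$.*

*Proof.* By John's theorem [18] there are $x_0$ and $B_0$ such that, in the coordinates $B_0^{-1}(x-x_0)$, the set $K$ contains the open Euclidean unit ball and lies in the closed ball of radius $d$. The entries of $B_0$ are bounded and $|\det B_0|\ge c|K|$. Thus the entries of $B_0^{-1}$ are $O(T^{\gamma+1})$.

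Round $x_0$ and $B_0/(2d)$ to the grid to obtain $Q$. In the new coordinates, $Q$ and $Q^*$ are $O(1/T)$-perturbations of $[-\frac1{2d},\frac1{2d}]^d$ and $[-2d,2d]^d$. Both inclusions follow. □

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\theta\in[1,2]$. Suppose that for all large $T$, all measurable $A$ and all $w\ge T^{-\gamma-1}$,*

$$|H(A,w,2/\Lambda)|\le\Lambda\,w\,(|A|/w)^\theta.\tag{2}$$

*Then for large $T$, with probability at least $1-1/T$, CE satisfies*

$$\sum_{t=1}^T\Delta(X_t)\le C\,T^{\frac{\theta D+1}{\theta D+2}+(2\gamma+3)\eta}.$$

*Proof.* We let the phases run without the limit of $T$ trials, which can only increase their loss. An executed phase has $1\le N_j\le T\tau_j^2$. Hence there are $O(\ln T)$ such phases, and in each of them $\tau_j/\Lambda^2\ge1/T$ and $w_j\ge T^{-\gamma-1}$.

Put $K^j\triangleq K_{\tau_j/\Lambda^2}$ and $A_j\triangleq\{\Delta\le6\tau_j\}$. We show inductively that

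$$K^{j+1}\subset S_{j+1}\subset H(A_j,w_j,2/\Lambda).\tag{3}$$

Condition on the phases before $j$, and suppose that $K^j\subset S_j$. This holds for $j=0$.

**The Sample:** Lemma 1 gives a grid cell $Q_j\subset K^j\subset Q_j^*$. Since $|K^j|\ge\Lambda w_j/L$, for large $T$ we have $|Q_j|\ge(4d^2)^{-d}|K^j|\ge w_j$. Markov's inequality gives

$$|Q_j\cap\{\Delta>\tau_j\}|\le|K^j|/\Lambda^2\le|Q_j|/(2\Lambda).$$

Every grid cell $Q\subset S_j$ with $|Q|\ge w_j$ has $t_Q\ge\Lambda$. By Chernoff's bound, each of the following statements fails with probability at most $e^{-c\Lambda}$, the third one separately for each such $Q$.

1. Some sampled point has loss at most $\tau_j$.
2. At most $t_{Q_j}$ sampled points in $Q_j$ have loss above $\tau_j$. (The expected number is at most $t_{Q_j}/2$.)
3. If $|Q\setminus A_j|>2|Q|/\Lambda$, then more than $t_Q$ sampled points lie in $Q\setminus A_j$. (The expected number exceeds $2t_Q$.)

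**The Test:** By Hoeffding's inequality, the average of the first $s$ payoffs at a point is within $r_s$ of its mean, except with probability $2T^{-4}$. The phase involves $O(T\ln T)$ such averages. So with probability at least $1-T^{-2}$, all of them are accurate and statements 1–3 hold. We work on this event.

A point with $\Delta\le\tau_j$ is never eliminated, and by statement 1 there is such a point. Comparing with it shows that every point remaining after round $s$ has $\Delta\le2\tau_j+4r_s$. Thus all survivors lie in $A_j$, and the loss of the phase is at most

$$N_j\Big(1+\sum_s(2\tau_j+4r_s)\Big)\le CN_j\ln T/\tau_j.\tag{4}$$

By statement 2 the cell $Q_j$ is kept, so $K^{j+1}\subset K^j\subset S_{j+1}$. All points outside $A_j$ are eliminated, so by statement 3 every kept cell has $|Q\setminus A_j|\le2|Q|/\Lambda$. This proves (3). The failure probabilities of all phases sum to at most $1/T$.

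**Summing over the Phases:** Assumption 2 gives $|A_j|/w_j\le C\Lambda^{2\gamma+1}\tau_j^{-D}$. By (2) and (3), every index $j$ that is reached satisfies

$$N_j\le G\,\tau_j^{-\theta D},\qquad G\triangleq C\Lambda^{4\gamma+5}.$$

Let $\tau_*\triangleq(G/T)^{1/(\theta D+2)}$. In an executed phase,

$$N_j/\tau_j\le\min\{T\tau_j,\ G\tau_j^{-\theta D-1}\}\le T\tau_*.$$

If the algorithm stops at index $J$, then $T\tau_J^2<N_J$, and so $\tau_J<\tau_*$. The action played from then on has loss at most $12\tau_J$. With (4), the total loss is $O(T\tau_*\ln^2T)$. The claim follows since $G^{1/2}\ln^2T=O(\Lambda^{2\gamma+3})$. □

## 4 Bounds on the Halo

Put $\sigma\triangleq1/(8d^2)$. Let $Q$ be a cell, let $x\in Q^*$, and let $Z$ be uniform on $\frac12Q$. For $0\le t\le\sigma$, the point $(1-t)Z+tx$ is uniform on a subset of $Q$ of measure at least $4^{-d}|Q|$. Hence, for every measurable $A$,

$$\mathbb P\big((1-t)Z+tx\notin A\big)\le4^d\,|Q\setminus A|/|Q|.\tag{5}$$

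### 4.1 A Bound in Every Dimension

The first estimate is a two-point count, in the spirit of Bourgain's bush argument [19].

**Lemma 3.** *If $\lambda\le4^{-d-1}$, then $|H(A,w,\lambda)|\le C|A|^2/w$.*

*Proof.* Let $f(x)\triangleq|\{z\in A:(1-\sigma)z+\sigma x\in A\}|$. Applying (5) with $t=0$ and $t=\sigma$ gives $f\ge2^{-d-1}w$ on the halo. On the other hand, $\int_{\mathbb R^d}f=\sigma^{-d}|A|^2$. □

### 4.2 Two Discrete Forms of the Kakeya Conjecture

Let $n\triangleq d-1\ge1$. The scale $\delta$ is always the reciprocal of an integer greater than one, and $V_\delta\triangleq\{0,\delta,\dots,1-\delta\}^n$. For $E\subset\mathbb R^n\times\mathbb R$, let $E_s$ be its slice at height $s$, and let $E^\delta$ be its closed $\delta$-neighborhood. We use freely that $|E^{C\delta}|=O(|E^\delta|)$. For $a:V_\delta\to\mathbb R^n$, put

$$U(a)\triangleq\{(y,s):\ |s|\le1,\ \|y-a(v)-sv\|\le\delta\text{ for some }v\in V_\delta\}.$$

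Reducing the intercepts $a(v)$ modulo $\mathbb Z^n$ increases $|U(a)|$ by at most a constant factor. Indeed, the new set is bounded and has the same image modulo $\mathbb Z^n\times\{0\}$. So we may assume $a(v)\in[0,1]^n$ when convenient.

The next lemma is a standard discretization. We include the proof because both directions are needed.

**Lemma 4.** *The Kakeya conjecture holds in $\mathbb R^d$ if and only if for every $\kappa>0$ there is $c>0$ such that*

$$|U(a)|\ge c\,\delta^\kappa\quad\text{for all }\delta\text{ and }a.\tag{6}$$

*Proof.* Assume (6), let $E$ be a Kakeya set, and put $h=1/(4\sqrt d)$. A unit segment with direction $(v,1)$, $v\in V_\delta$, crosses one of the slabs $\mathbb R^n\times h[2i-1,2i+1]$, $i\in\mathbb Z$. Translate all slabs onto the one with $i=0$ and dilate by $1/h$. The image of $E^{h\delta}$ contains some $U(a)$. Thus $|E^{h\delta}|\ge c\delta^\kappa$ for every $\kappa>0$, and $E$ has lower Minkowski dimension $d$.

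If (6) fails, there are $\kappa>0$, scales $\delta_i\to0$ and maps $a_i:V_{\delta_i}\to[0,1]^n$ with $|U(a_i)|\le\delta_i^\kappa$. Put $\rho_0=1$ and $\rho_i=\delta_1\cdots\delta_i$. After passing to a subsequence, $\delta_i\le\rho_{i-1}$. The segments

$$s\mapsto\Big(\sum_{i\ge1}\rho_{i-1}\big(a_i(v_i)+sv_i\big),\ s\Big),\qquad|s|\le1,\quad v_i\in V_{\delta_i},$$

form a compact set and have all slopes in $[0,1]^n$. Fixing $v_1,\dots,v_{i-1}$ shows that the $\rho_i$-neighborhood of this set is covered by $\rho_{i-1}^{-n}$ affine images of $U(a_i)^{C\delta_i}$, each with determinant $\rho_{i-1}^n$. Its measure is therefore at most $C\delta_i^\kappa\le C\rho_i^{\kappa/2}$. Finitely many rotated copies form a Kakeya set of lower Minkowski dimension at most $d-\kappa/2$. □

The conjecture concerns complete segments, whereas ours will have small parts missing. The next lemma removes this difference. The idea is to split the slope into digits and shift each digit's missing heights independently.

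**Lemma 5.** *Assume the Kakeya conjecture in $\mathbb R^d$. Fix a compact interval $J$ of positive length and $\zeta,\kappa>0$. Let $\delta$ be small, $W\subset V_\delta$ and $E\subset\mathbb R^d$. Suppose that for each $v\in W$ there is $a(v)\in[-1,1]^n$ such that $(a(v)+sv,s)\in E$ for all $s\in J$ outside a set of measure $\delta^\zeta$. Then*

$$|E^\delta|\ge c\,\delta^\kappa\,\delta^n\,\#W.$$

*Proof.* After a vertical translation and a dilation, and with a smaller $\zeta$, we may take $J=[-3,3]$. The slopes are unchanged and the intercepts remain bounded.

If $W$ is nonempty, a random choice and a union bound show that $V_\delta$ is covered by $O(\ln(1/\delta)/(\delta^n\#W))$ translates $W+u$, with $u\in\delta\mathbb Z^n\cap[-1,1]^n$. The shear $(y,s)\mapsto(y+su,s)$ adds $u$ to each slope, preserves volume and is bi-Lipschitz. Taking the union of the sheared copies of $E$, we may thus assume $W=V_\delta$. The same covering shows that (6) remains valid if only half of the slopes are present. In both cases the logarithm is absorbed, because $\kappa$ is arbitrary.

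Say that $v$ *misses* a height $s\in\delta\mathbb Z\cap[-2,2]$ if $(a(v)+sv,s)\notin E^\delta$. Its line then avoids $E$ throughout $[s,s+\delta)$. So each $v$ misses at most $\delta^{\zeta-1}$ heights.

Let $k=\lceil2/\zeta\rceil$, and let $t_1,\dots,t_k$ be independent and uniform on $\delta\mathbb Z\cap[-1,1]$. Call $(v_1,\dots,v_k)\in V_\delta^k$ *good* if for each $s\in\delta\mathbb Z\cap[-1,1]$ there is an $i$ such that $v_i$ does not miss $s+t_i$. A given tuple fails to be good with probability at most $3\delta^{-1}\delta^{\zeta k}\le1/2$. Fix shifts for which at least half of the tuples are good.

To a good tuple associate the line

$$\ell(s)=\sum_{i=1}^k\delta^{i-1}\big(a(v_i)+(s+t_i)v_i\big).$$

The slopes of these lines are distinct and make up at least half of $V_{\delta^k}$. Let $U$ be the union of their $\delta^k$-tubes over $|s|\le1$.

Given a good tuple and $s\in[-1,1]$, choose the index $i$ supplied by the nearest grid height. The terms after the $i$-th sum to $O(\delta^i)$. Hence all points within $\delta^k$ of $\ell(s)$ lie in

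$$p+\delta^{i-1}\,(E^{C\delta})_{s+t_i},$$

where $p$ is the sum of the first $i-1$ terms. For fixed $s$ and $i$ there are at most $\delta^{-n(i-1)}$ values of $p$. It follows that $|U_s|\le\sum_i|(E^{C\delta})_{s+t_i}|$, and so $|U|\le k|E^{C\delta}|$. Now apply (6) at scale $\delta^k$ with exponent $\kappa/k$. □

### 4.3 A Bound Under the Kakeya Conjecture

**Lemma 6.** *Assume the Kakeya conjecture in $\mathbb R^d$, and fix $\zeta,\kappa\in(0,1]$. For all small $w$ and all measurable $A\subset[0,1]^d$,*

$$|H(A,w,w^\zeta)|\le Cw^{-\kappa}|A|.$$

*Proof.* For $d=1$ this follows from the Hardy–Littlewood maximal inequality. Let $d\ge2$.

**From Cells to Segments:** Tile space by cubes of side $w^2$. Let $A'$ be the union of those in which $A$ has density at least $1/2$. Then $|(A')^{Cw^2}|=O(|A|)$.

Consider a cell $Q$ that contributes to the halo. It contains a ball of radius $cw$ about its center. So the cubes that cross its boundary avoid $(1-Cw)Q$, and they cover only $O(w|Q|)$ of its volume. The cubes inside $Q$ that are not in $A'$ have total volume at most $2|Q\setminus A|$. Therefore $|Q\setminus A'|\le Cw^\zeta|Q|$.

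Let $x\in Q^*$. By (5), Fubini's theorem and Markov's inequality, with probability at least $3/4$ the set of $t\in[0,\sigma]$ with $(1-t)Z+tx\notin A'$ has measure at most $Cw^\zeta$. Also $\|Z-x\|\ge w/8$ with probability at least $1/2$. Taking $u=Z-x$, we find for each $x$ in the halo a vector $u$ with $w/8\le\|u\|\le C$ such that

$$x+ru\in A'\quad\text{for all }r\in[1-\sigma,1]\text{ outside a set of measure }Cw^\zeta.$$

**Fixing the Length:** Classify the points $x$ by the index and sign of the coordinate of $u$ that is largest in absolute value, and by the integer power $\ell$ of $1+\sigma/2$ with $\ell\le\|u\|<(1+\sigma/2)\ell$. There are $O(\ln(1/w))$ classes. Fix one. By symmetry, we may assume that $u_d=\|u\|$.

Dilate by $1/\ell$, and let $F$ be the image of $A'$. Put $\delta=1/\lceil\ell/w^2\rceil$, so that $cw^2\le\delta\le16w$. Let $I=[1-\sigma/2,1]$. For each point $(y,z)$ of the dilated class there is $a\in[-1,1]^n$ such that

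$$(y+ra,\ z+r)\in F\quad\text{for all }r\in I\text{ outside a set of measure }C\delta^{\zeta/2}.\tag{7}$$

**From Points to Directions:** Consider one cube of the unit lattice, which we translate to $[0,1)^d$. In it, fix a layer $z_0\le z<z_0+\delta$. Let $W$ consist of those $v\in V_\delta$ for which the class meets $(v+[0,\delta)^n)\times[z_0,z_0+\delta)$. For $v\in W$, statement (7) holds with $(v,z_0)$ in place of $(y,z)$, and with $F^\delta\cap[-2,3]^d$ in place of $F$.

The projective map

$$\Phi(y,z_0+r)=(y/r,\ 1/r)$$

is bi-Lipschitz on $\{\|y\|\le5,\ 1/2\le r\le2\}$. It sends the line $(v+ra,z_0+r)$ to the line $(a+sv,s)$, whose slope is $v$. Apply Lemma 5 with $J=\{1/r:r\in I\}$ and exponents $\zeta/3$ and $\kappa/3$, taking for $E$ the image of $F^\delta\cap[-2,3]^d\cap\{r\in I\}$. This gives

$$\delta^n\,\#W\le C\delta^{-\kappa/3}\,|F^{C\delta}\cap[-3,4]^d|.$$

The part of the class in this layer has outer measure at most $\delta\cdot\delta^n\#W$. Summing over the $1/\delta$ layers and then over all unit cubes bounds the dilated class by $C\delta^{-\kappa/3}|F^{C\delta}|$. Undoing the dilation gives $Cw^{-2\kappa/3}|A|$. A sum over the classes completes the proof. □

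## 5 The Resulting Rates

Throughout this section Assumptions 1 and 2 hold. The implied constants depend only on $d,\gamma,\beta,L,M,\eta$, and the parameter $\eta>0$ may be as small as desired. The exceptional event in Lemma 2 adds at most $1$ to the expected regret.

### 5.1 Results Without the Kakeya Conjecture

Lemma 3 verifies (2) with $\theta=2$, which gives the following bound.

**Theorem 1.** *In every dimension, CE achieves*

$$\mathbb E[R_T]=O\Big(T^{\frac{2D+1}{2D+2}+(2\gamma+3)\eta}\Big).$$

If (1) also holds in the reverse direction with another constant, then $D=0$. The exponent is then arbitrarily close to $1/2$, for any dimension, powers and axes.

For $\beta\le1$, random sampling as in [10] already gives the exponent $(D+1)/(D+2)$. Put $\tau=T^{-1/(D+2)}$ and draw $\lceil\tau^{-\gamma}\ln^2T\rceil$ uniform points. Run the test of Figure 1 with tolerance $\tau$, and then play a survivor. With probability $1-O(1/T)$, some point is $\tau$-optimal and all averages are accurate. A point $x$ then costs $O(\ln T/\max\{\Delta(x),\tau\})$. By Assumption 2, the mean of this bound is $O(\tau^{\beta-1}\ln^2T)$. The regret is therefore $\tilde O(\tau^{-D-1}+T\tau)=\tilde O(T^{(D+1)/(D+2)})$.

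### 5.2 Results Using the Kakeya Conjecture

**Theorem 2.** *If the Kakeya conjecture holds in $\mathbb R^d$, and in particular if $d\le3$, then CE achieves*

$$\mathbb E[R_T]=O\Big(T^{\frac{D+1}{D+2}+(2\gamma+3)\eta}\Big).$$

*Proof.* Let $\bar w=T^{-\gamma-1}$ and $\zeta=\kappa=\eta/(2\gamma+2)$, so that $\bar w^\zeta=\Lambda^{-1/2}$. For large $T$ and $w\ge\bar w$, Lemma 6 gives

$$|H(A,w,2/\Lambda)|\le|H(A,\bar w,\bar w^\zeta)|\le C\Lambda^{1/2}|A|\le\Lambda|A|.$$

This is (2) with $\theta=1$. The conjecture is trivial for $d=1$, and it holds for $d=2,3$ by [11] and [12, Theorem 1.1]. □

Given the result of [13], Theorem 2 also covers $d=4$.

For an example, take (1) with $d=3$ and $(\alpha_1,\alpha_2,\alpha_3)=(2,1,1)$, and let $\beta=2$. Theorem 2 gives the exponent $3/5$. The isotropic rate with $\alpha=1$ has exponent $2/3$, and random sampling gives $\gamma/(\gamma+1)=5/7$.

### 5.3 High Probability Bounds and Unknown Horizon

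By the Azuma–Hoeffding inequality, $R_T\le\sum_t\Delta(X_t)+\sqrt{2T\ln T}$ with probability at least $1-1/T$. So for large $T$ the bounds of Theorems 1 and 2 hold for $R_T$ itself, with probability at least $1-2/T$. If $T$ is unknown, restarting CE with horizons $2,4,8,\dots$ preserves the bounds on the expected regret.

## 6 Lower Bounds on the Regret

Let $\mathcal R_T$ be the minimax expected regret over all problems that satisfy Assumptions 1 and 2 with given $d,\gamma,\beta,L,M$. The learner may know these parameters and $T$.

**Theorem 3.** *Let $\gamma\ge\beta>0$, $L\ge9^d$ and $M\ge2^\beta(3^d+1)$.*

*(a) In every dimension, $\mathcal R_T\ge c\,T^{\frac{D+1}{D+2}}$ for all large $T$.*

*(b) Suppose that the Kakeya conjecture fails in some dimension. Then there is $d_0$ with the following property. For all $d\ge d_0$ and $\gamma>\beta>1$, there is $\chi>0$ such that $\mathcal R_T\ge T^{\frac{D+1}{D+2}+\chi}$ for infinitely many $T$.*

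The proof needs two lemmas. The first is the usual change-of-measure argument for a hidden maximum, with a stopping time that accounts for the cost of searching.

**Lemma 7.** *Let $g_0:[0,1]^d\to[\varepsilon,1]$, and let $F_1,\dots,F_m$, $m\ge8$, be disjoint sets on which $g_0\le\tau$. Suppose that $0\le g_i\le g_0$, that $g_i=g_0$ outside $F_i$, and that $\inf g_i=0$, for $i=1,\dots,m$. Let $B\triangleq\min\{\varepsilon T,m/\tau\}/32\ge1$. Then every algorithm has expected regret at least $B/16$ on one of the Bernoulli problems with means $3/4-g_i/2$, $i=1,\dots,m$.*

*Proof.* Let $t^*$ be the first time at which $\sum_{t\le t^*}g_0(X_t)\ge B$. Then $t^*\le T$, and the sum is at most $2B$. For $i=0,\dots,m$, let $\mathbb P_i$ be the law of the history up to $t^*$ under the means $3/4-g_i/2$. Put

$$Z_i\triangleq\sum_{t\le t^*}g_0(X_t)\,\mathbb I_{\{X_t\in F_i\}}.$$

Some $i\ge1$ has $\mathbb E_0Z_i\le2B/m$, and hence $\mathbb P_0(Z_i\le B/2)\ge1/2$.

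A trial at $x\in F_i$ contributes at most $\frac43g_0(x)^2$ to the Kullback–Leibler divergence, and other trials contribute nothing. Thus

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\tfrac43\,\tau\,\mathbb E_0Z_i\le\tfrac1{12}.$$

Pinsker's inequality gives $\mathbb P_i(Z_i\le B/2)\ge1/4$. On this event, the trials outside $F_i$ incur a total loss of at least $B/4$. □

The second lemma turns a small Kakeya set into a set of Nikodym type.

**Lemma 8.** *If the Kakeya conjecture fails in some dimension, then there are $d_0$ and $\zeta>0$ such that the following holds for every $d\ge d_0$ and for arbitrarily small $\delta$. There is a $\mathbb Z^d$-periodic set $A$ with $|A\cap[0,1]^d|\le\delta$, such that each cube $q$ of the grid $\delta\mathbb Z^d$ lies in a convex set $P(q)$ with*

$$\operatorname{diam}P(q)\le1/\delta\qquad\text{and}\qquad|P(q)\setminus A|\le\delta^\zeta|P(q)|.$$

*Proof.* Suppose that the conjecture fails in $\mathbb R^{n+1}$. By Lemma 4 there is $\kappa\in(0,1]$ such that, for arbitrarily small $\delta$, some $a:V_\delta\to[0,1]^n$ has $|U(a)|\le\delta^\kappa$. Write $U=U(a)$, and let

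$$G=\{s\in(0,1]:|U_s|\le\delta^{\kappa/2}\}.$$

Then $|(0,1]\setminus G|\le\delta^{\kappa/2}$.

Put $k=\lceil16/\kappa\rceil$, $d_0=kn+1$ and $R=\delta^{-\kappa/(4n)}$. With $(U_s)^k$ denoting the Cartesian power, define

$$A_0=\{(y,r):\ 1\le r\le R,\ 1/r\in G,\ y\in r\,(U_{1/r})^k\}.$$

We have $|A_0|\le R^{kn+1}\delta^{\kappa k/2}=R\,\delta^{\kappa k/4}\le\delta^2$. Therefore $A=A_0+(\mathbb Z^{kn}\times\delta\mathbb Z)$ has density at most $\delta$.

By periodicity, it suffices to treat the cubes $q=(v+[0,\delta]^{kn})\times[0,\delta]$ with $v=(v_1,\dots,v_k)\in V_\delta^k$. Write $a(v)=(a(v_1),\dots,a(v_k))$, and let

$$P(q)=\{(y,r):\ 0\le r\le R,\ \|y-v-r\,a(v)\|\le\delta\}.$$

This tube contains $q$, and its diameter in the maximum norm is at most $R+2\delta\le1/\delta$.

If $r\ge1$ and $1/r\in G$, then dividing by $r$ shows that the slice of $P(q)$ at height $r$ lies in $A_0$. The remaining heights have measure at most $1+R^2\delta^{\kappa/2}\le2$. Hence $|P(q)\setminus A|\le(2/R)|P(q)|$, and $\zeta=\kappa/(8n)$ works for small $\delta$.

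For $d>d_0$, take the product of $A$ with $\mathbb R^{d-d_0}$, and the products of the tubes with grid cubes. □

*Proof of Theorem 3.* Both parts use the same scheme. Given small $\varepsilon\le\tau$ and a set $A$, put $\omega=\tau^{\beta/d}$ and $\Omega=[0,3\omega]^d$. Define

$$g_0(x)=\begin{cases}\varepsilon,&x\in\Omega\cap A,\\ \tau,&x\in\Omega\setminus A,\\ (\|x\|/3)^{d/\beta},&x\notin\Omega.\end{cases}$$

We will divide $[\omega,2\omega]^d$ into equal open cubes $F_1,\dots,F_m$, whose volume lies between $9^{-d}\varepsilon^\gamma$ and $\varepsilon^\gamma$. Let $x_i$ be the center of $F_i$ and $h$ its half-side. Set $g_i=g_0$ outside $F_i$, and

$$g_i(x)=\varepsilon\,(\|x-x_i\|/h)^{d/\gamma}\qquad\text{on }F_i.$$

The $i$-th problem has loss $\Delta=g_i/2$.

For $t\le\varepsilon$, let $K_t=F_i\cap\{g_i\le t\}$. This is a cube of volume $(t/\varepsilon)^\gamma|F_i|$. For $t>\tau$, let $K_t=[0,\min\{1,3t^{\beta/d}\}]^d$. These sets meet the requirements of Assumption 1. Moreover,

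$$|\{g_i\le t\}|\le(3^d+1)\,t^\beta\tag{8}$$

holds for $t<\varepsilon$ and for $t\ge\tau$. If (8) holds for all $t$, then Assumption 2 is satisfied. So only the levels between $\varepsilon$ and $\tau$ remain to be checked.

**Part (a):** Take $\tau=\varepsilon=T^{-1/(D+2)}$, so that there are no intermediate levels and $A$ is irrelevant. Use $m=\lceil8\varepsilon^{-D/d}\rceil^d$ cubes. Their volume is in the required range, and Lemma 7 gives $\mathcal R_T\ge c\,\varepsilon^{-D-1}$.

**Part (b):** Take a small $\delta$ from Lemma 8. Let $k=\lfloor\delta^{-\xi}\rfloor$ and $\Gamma=k^{d/\gamma}$, where the constant $\xi>0$ is so small that

$$\Gamma\le\delta^{-\zeta}\qquad\text{and}\qquad\Gamma^\beta\le1/\delta.$$

Set $\tau=\delta^{2d/D}$ and $\varepsilon=\tau/\Gamma$. Scale the configuration of Lemma 8 by the factor $\omega\delta$, and keep the names $A$, $q$ and $P(q)$. The grid cubes $q$ now have side $\omega\delta^2=\tau^{\gamma/d}$, and the sets $P(q)$ have diameter at most $\omega$.

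Divide each grid cube in $[\omega,2\omega]^d$ into $k^d$ cubes $F_i$. Each of these has volume $\varepsilon^\gamma$, and their number is $m=\tau^\beta/\varepsilon^\gamma$.

Since $\Omega$ consists of whole periods of $A$,

$$|A\cap\Omega|\le3^d\delta\,\tau^\beta\le3^d\varepsilon^\beta.$$

For $\varepsilon\le t<\tau$ we have $\{g_i\le t\}\subset F_i\cup(A\cap\Omega)$, which proves (8).

For $\varepsilon<t\le\tau$, let $K_t=P(q)$, where $q$ is the grid cube containing $F_i$. Then $F_i\subset P(q)\subset\Omega$, so the family $K_t$ is nested. Also $|P(q)|\ge\tau^\gamma\ge t^\gamma$. The mean of $g_i$ on $P(q)$ is at most $\varepsilon+\tau\delta^\zeta\le2\varepsilon$, so the mean loss is at most $t$. Thus Assumption 1 holds.

Finally, $m/\tau=\Gamma^{\beta-1}\varepsilon^{-D-1}$. For $T=\lceil\Gamma^{\beta-1}\varepsilon^{-D-2}\rceil$, Lemma 7 gives

$$\mathcal R_T\ \ge\ c\,\Gamma^{\beta-1}\varepsilon^{-D-1}\ \ge\ c'\,T^{\frac{D+1}{D+2}}\,\Gamma^{\frac{\beta-1}{D+2}}.$$

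Both $T$ and $\Gamma$ are comparable to fixed positive powers of $1/\delta$. Since $\beta>1$, the last factor is at least a fixed positive power of $T$. Letting $\delta\to0$ proves (b). □

Define the *minimax exponent* by

$$e(d,\gamma,\beta)\triangleq\sup_{L,M}\ \limsup_{T\to\infty}\frac{\ln\mathcal R_T}{\ln T}.$$

Letting $\eta\to0$ in Section 5 and using Theorem 3, we obtain the main result.

**Corollary 1.** *Let $\gamma\ge\beta>0$ and $D=\gamma-\beta$.*

1. *In every dimension, $\frac{D+1}{D+2}\le e(d,\gamma,\beta)\le\frac{2D+1}{2D+2}$.*
2. *The lower bound is the true value if $d\le3$, if $\beta\le1$, or if $\gamma=\beta$.*
3. *For any fixed $\gamma>\beta>1$, the identity $e(d,\gamma,\beta)=\frac{D+1}{D+2}$ holds for all $d$ if and only if, for all $d$, every Kakeya set in $\mathbb R^d$ has Minkowski dimension $d$.*

## 7 Conclusions and Future Work

In dimensions up to three, two volume exponents determine the minimax regret exponent, and the learner needs no knowledge of the shape or orientation of the maximum. For $\gamma>\beta>1$, the same statement in all dimensions is equivalent to the Kakeya conjecture.

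The converse has two limitations. First, it raises the dimension, so we do not obtain an equivalence for each $d$ separately. Second, its hard problems use convex sets that are good on average but have a small bad part. The upper bounds apply to the pointwise condition (1), but we have not shown that the optimal rate under (1) alone implies the conjecture.

Several questions remain. The algorithm is given $\gamma$, and the obstacles to adaptation found in [6] suggest that this knowledge cannot be dropped for free. We have not determined the subpolynomial factors in the regret. Finally, CE examines $T^{O((\gamma+2)d^2)}$ cells, and it would be useful to attain the same rates at a much lower computational cost.
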